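# Exact Continuous Max-Flow for Multi-labeling Problems with Compact Metric Label Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total variation labeling problems on a bounded Lipschitz domain in $\mathbb R^N$, with labels in a compact metric space and data terms from a prescribed convex cone. For real labels, Bae, Yuan, Tai and Boykov proved that the continuous max-flow value equals the minimal labeling energy, and that thresholding yields global minimizers. We prove both conclusions, with randomized rounding in place of thresholding, whenever the labels admit a *random midpoint* compatible with the metric and the cone. If $N\ge3$ and the weight of the total variation may vary, this condition is also necessary. An example shows that it is not necessary for $N=2$. Two cases are nevertheless settled for every $N\ge2$. With arbitrary data and any fixed weight, the model is exact if and only if the labels embed isometrically in the real line. With variable weights, and labels in a compact Riemannian manifold of dimension at least two with empty or strictly convex boundary, a cone containing the denoising data terms is exact if and only if the manifold is CAT(0) and the cone consists of convex functions.

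## 1 Introduction

Segmentation, stereo matching and denoising all ask for a label at each point of an image. A standard model minimizes the sum of a data term and a penalty on label changes. This energy is usually non-convex, so it is important to know when a convex problem has the same optimal value and yields its global minimizers.

On graphs, Ishikawa [1] solved the problem for linearly ordered labels by a minimum cut. For general label metrics there are linear programming relaxations with approximation guarantees [2, 3]. Kolmogorov, Thapper and Živný [4] showed that, for finitely many labels and finite costs, the basic linear program solves all instances precisely when the costs admit a binary symmetric fractional polymorphism.

In the spatially continuous setting, exact relaxations are known for two labels [5], for real labels [6, 7], and for certain four-region models under a condition on the data [8]. Chambolle, Cremers and Pock [9] introduced a relaxation for partitions, related to paired calibrations [10], which extends to finite metrics [11], manifolds [12] and compact metric spaces [13]. It is not always exact [9, 14]. For finitely many labels and nonnegative data, Lellmann, Lenzen and Schnörr [15] bounded its loss by twice the ratio of the largest to the smallest label distance.

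### Motivations and Contributions

Our starting point is the theorem of Bae, Yuan, Tai and Boykov [7, Proposition 1], recalled in Sect. 2. Its proof is an induction over nested level sets and depends on the order of the labels. We identify the property that replaces this order. Throughout, the label space is compact.

- A random midpoint makes max-flow and min-cut equal in every dimension. One pointwise rounding scheme then turns every relaxed minimizer into a global minimizer almost surely (Theorem 1). This contains the theorem of [7], and it covers classes of non-convex data on trees and modular lattices.
- For $N\ge3$, exactness for all weights on a single domain forces a random midpoint to exist (Theorem 2). This implication is false for $N=2$ (Proposition 3).
- For $N\ge2$ and any fixed weight, only subsets of the line are exact for arbitrary data (Theorem 3). For $N\ge2$ and variable weights, we also classify the exact models that contain the denoising data terms, on manifolds of dimension at least two with empty or strictly convex boundary (Theorem 4).

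To our knowledge, no necessary and sufficient condition was previously known for the continuous model.

For finite label sets, a random midpoint is the fractional polymorphism of [4], and Lemma 3 below follows from that work. Our proof is different and allows infinitely many labels. Deterministic barycenters were built from midpoints in Busemann spaces in [16, 17]. The interpretation of rounding as a coarea formula comes from [15].

## 2 Preliminaries: The Work of Bae, Yuan, Tai and Boykov

For labels $\ell_1<\dots<\ell_n$, the problem of [7] is

$$\min_u\ \int_\Omega\rho(u(x),x)\,dx+\int_\Omega C\,|Du|. \tag{1}$$

Their max-flow model maximizes $\int_\Omega p_1\,dx$ subject to

$$p_i\le\rho(\ell_i,\cdot),\qquad |q_i|\le(\ell_{i+1}-\ell_i)C,\qquad \operatorname{div}q_i=p_i-p_{i+1}, \tag{2}$$

with no flux through $\partial\Omega$. They prove that its value equals (1), and that thresholding all layers of a dual solution at a common level solves (1).

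The order can be removed from this model. Put $p=p_1$ and $q(\ell_j,\cdot)=q_1+\dots+q_{j-1}$. Then (2) says that

$$p-\operatorname{div}q(a,\cdot)\le\rho(a,\cdot),\qquad |q(a,\cdot)-q(b,\cdot)|\le C|a-b|$$

for all labels $a,b$. These constraints make sense in any metric space.

## 3 Metric Labeling by Continuous Max-Flow and Min-Cut

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $(L,d)$ a compact metric space, and $K\subset C^0(L)$ a convex cone containing $0$. A *weight* is a positive continuous function $C$ on $\overline\Omega$. A *data term of class $K$* is a bounded function $\rho(a,x)$, measurable in $x$, with $\rho(\cdot,x)\in K$ for all $x$.

Let $\mathcal P$ be the set of probability measures on $L$, and write $\langle f,\mu\rangle=\int f\,d\mu$. The set $\mathcal P$ is compact for the transport distance

$$W(\mu,\nu)=\max\{\langle f,\mu-\nu\rangle: f \text{ is 1-Lipschitz}\}.$$

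### 3.1 Primal Model: Flows Indexed by Labels

Let $Q$ be the set of fields $q:L\times\Omega\to\mathbb R^N$ such that $q$ and $\nabla_xq$ are continuous, $q$ vanishes for $x$ outside a compact subset of $\Omega$, and

$$|q(a,x)-q(b,x)|\le C(x)\,d(a,b).$$

The max-flow value is

$$F=\sup\Big\{\int_\Omega p\,dx:\ p\in L^1(\Omega),\ q\in Q,\ \ p-\operatorname{div}q(a,\cdot)\le\rho(a,\cdot)\ \ \forall a\in L\Big\}. \tag{3}$$

Following [9, 13], for measurable $\lambda:\Omega\to\mathcal P$ define

$$J(\lambda)=\sup_{q\in Q}\int_\Omega\langle\operatorname{div}q(\cdot,x),\lambda(x)\rangle\,dx .$$

The energy of a measurable labeling $u:\Omega\to L$ is

$$E(u)=\int_\Omega\rho(u(x),x)\,dx+TV(u),\qquad TV(u)=J(\delta_u). \tag{4}$$

For real labels this is the energy in (1).

We use standard facts on BV functions [18]. If $\lambda$ takes finitely many values $\mu_j$ on sets $A_j$ of finite perimeter, then

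$$J(\lambda)=\sum_{j<k}W(\mu_j,\mu_k)\int_{\Omega\cap\partial^*A_j\cap\partial^*A_k}C\,d\mathcal H^{N-1}. \tag{5}$$

The upper bound is the Gauss–Green formula. For the lower bound, use fields $f(a)\varphi(x)$ near disjoint compact pieces of the interfaces, with $f$ attaining $W(\mu_j,\mu_k)$.

Fields of this form also give $\int C|D(f\circ u)|\le TV(u)$ for every 1-Lipschitz $f$. Apply this to $f=d(\cdot,a)$ for a countable dense set of labels $a$. It follows that a sequence of labelings with bounded $TV$ has an a.e. convergent subsequence.

We write $\lambda^k\to\lambda$ when $\int_\Omega W(\lambda^k,\lambda)\,dx\to0$. Under this convergence $\int\langle\rho,\lambda\rangle\,dx$ is continuous and $J$ is lower semicontinuous. In particular, $E$ attains its minimum.

We call $(L,d,K)$ **exact on $\Omega$** if $\min E=F$ for every weight and every data term of class $K$.

### 3.2 Dual Model: Measure-Valued Cuts

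For fixed $q$, the best choice in (3) is $p=\min_a(\rho+\operatorname{div}q)(a,\cdot)$. Its integral is $\min_\lambda\int\langle\rho+\operatorname{div}q,\lambda\rangle\,dx$. The maps $\lambda$ form a convex weak* compact subset of the dual of $L^1(\Omega;C^0(L))$. The minimax theorem therefore gives

$$F=\min_\lambda E^D(\lambda)\le\min_uE(u),\qquad E^D(\lambda)=\int_\Omega\langle\rho,\lambda\rangle\,dx+J(\lambda). \tag{6}$$

For an $N$-tuple $A$ of signed measures on $L$, each of total mass zero, set

$$\|A\|=\sup\Big\{\sum_i\langle\phi_i,A_i\rangle:\ \phi:L\to\mathbb R^N\text{ is 1-Lipschitz}\Big\}.$$

Then $\|(\mu-\nu)\otimes\xi\|=W(\mu,\nu)|\xi|$. If $A$ has finite support, then

$$\|A\|=\inf\Big\{\sum_jd(a_j,b_j)|\xi_j|:\ A=\sum_j(\delta_{a_j}-\delta_{b_j})\otimes\xi_j\Big\}, \tag{7}$$

where the sums are finite. Indeed, the right side is a seminorm, and the linear functionals it dominates are exactly the 1-Lipschitz maps $\phi$. Hence (7) follows from the Hahn–Banach theorem.

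Call $\lambda$ *polyhedral* if it is constant on each of finitely many convex polytopes that have disjoint interiors and cover $\Omega$. The next lemma adapts the usual smoothing and staircase approximations of BV theory.

**Lemma 1.** *Let $J(\lambda)<\infty$.*

*(i) There are maps $\lambda_\varepsilon\to\lambda$ with values in $\mathcal P$, smooth near $\overline\Omega$, such that $\limsup\int_\Omega C\|\nabla\lambda_\varepsilon\|\,dx\le J(\lambda)$.*

*(ii) There are polyhedral maps $\lambda^k\to\lambda$ such that $\limsup J(\lambda^k)\le J(\lambda)$.*

*Proof.* (i) Since $\Omega$ is Lipschitz, we can choose a finite smooth partition of unity $\varphi_i$ near $\overline\Omega$ and smooth compactly supported probability densities $\eta_i$ with the following property. For small $\varepsilon>0$, we have $x+\varepsilon y\in\Omega$ whenever $x\in\overline\Omega\cap\operatorname{supp}\varphi_i$ and $y\in\operatorname{supp}\eta_i$. Put

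$$\lambda_{i,\varepsilon}(x)=\int\lambda(x+\varepsilon y)\eta_i(y)\,dy,\qquad \lambda_\varepsilon=\sum_i\varphi_i\lambda_{i,\varepsilon}.$$

The maps $\lambda_\varepsilon$ are smooth in the variation norm. They converge to $\lambda$ by continuity of translations in $L^1$.

For $q\in Q$, let $\tilde q(a,x)=\sum_i\int(\varphi_iq)(a,x-\varepsilon y)\eta_i(y)\,dy$. Since $\sum_i\nabla\varphi_i=0$,

$$\int\langle\operatorname{div}q,\lambda_\varepsilon\rangle=\int\langle\operatorname{div}\tilde q,\lambda\rangle-\sum_i\int\langle q\cdot\nabla\varphi_i,\lambda_{i,\varepsilon}-\lambda\rangle .$$

The last sum is bounded in absolute value by $\sum_i\int C|\nabla\varphi_i|W(\lambda_{i,\varepsilon},\lambda)=o(1)$. Uniform continuity of the functions $\varphi_iC$ gives $\tilde q\in(1+o(1))Q$, uniformly in $q$. Thus $\limsup J(\lambda_\varepsilon)\le J(\lambda)$.

Finally, $J(\lambda_\varepsilon)\ge\int C\|\nabla\lambda_\varepsilon\|$. To see this, integrate by parts with $q=-\sum_k\psi_k(x)\phi^k(a)$. Here the cutoffs $0\le\psi_k\le C$ are supported in disjoint small cubes, and $\phi^k$ nearly attains $\|\nabla\lambda_\varepsilon\|$ at the center of the $k$-th cube.

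(ii) Extend $C$ continuously and interpolate a map from (i) on a fine regular triangulation. Replace the nodal values by finitely supported measures that are close in $W$. Since $|\partial\Omega|=0$, we obtain a continuous piecewise affine map $\bar\lambda$, arbitrarily close to $\lambda$, with

$$\sum_\sigma\int_\sigma C\|\nabla\bar\lambda\|\,dx\le J(\lambda)+\varepsilon .$$

The sum is over the simplices that meet $\Omega$.

On each simplex, use (7) to write $\nabla\bar\lambda=\sum_j(\delta_{a_j}-\delta_{b_j})\otimes\xi_j$, with $\xi_j\ne0$ and cost at most $\|\nabla\bar\lambda\|+\varepsilon$. Let $\mu\in\mathcal P$ give positive mass to each of the finitely many labels that occur. With $\{\cdot\}$ denoting the fractional part, define on each simplex

$$\lambda^h(x)=(1-\varepsilon)\Big(\bar\lambda(x)-\sum_jh\Big\{\frac{\xi_j\cdot x}h\Big\}(\delta_{a_j}-\delta_{b_j})\Big)+\varepsilon\mu .$$

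For small $h$ this map takes values in $\mathcal P$, and it is polyhedral.

Its jumps across faces of simplices are $O(h)$. Inside $\sigma$, the $j$-th term jumps by at most $h\,d(a_j,b_j)$ across parallel hyperplanes with spacing $h/|\xi_j|$. As $h\to0$, its contribution to (5) is therefore at most $d(a_j,b_j)|\xi_j|\int_\sigma C+o(1)$. Hence $\limsup_{h\to0}J(\lambda^h)\le J(\lambda)+O(\varepsilon)$, and a diagonal sequence proves the claim. ∎

### 3.3 Random Midpoints and Rounding Schemes

All random maps are assumed jointly measurable in the outcome and the argument.

A **random midpoint** for $(L,d,K)$ is a random map $m:L\times L\to L$ with $m(a,b)=m(b,a)$ such that, for all $a,b,c\in L$ and $f\in K$,

$$\mathbb E\,d\big(m(a,c),m(b,c)\big)\le\tfrac12d(a,b),\qquad \mathbb E f(m(a,b))\le\tfrac12\big(f(a)+f(b)\big). \tag{8}$$

Symmetry and the triangle inequality give

$$\mathbb E\,d\big(m(a,b),m(a',b')\big)\le\tfrac12\big(d(a,a')+d(b,b')\big). \tag{9}$$

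For $L\subset\mathbb R$, a fair choice between the maps $\min$ and $\max$ satisfies (8) for every $f$. If $L$ is finite and $K$ is finitely generated, (8) is a finite system of linear inequalities for the law of $m$.

A **$\gamma$-rounding** is a random map $R:\mathcal P\to L$ such that, for all $\mu,\nu\in\mathcal P$ and $f\in K$,

$$\mathbb E\,d(R(\mu),R(\nu))\le\gamma W(\mu,\nu),\qquad \mathbb Ef(R(\mu))\le\langle f,\mu\rangle. \tag{10}$$

Let $D\subset\mathcal P$ consist of the finitely supported measures with rational masses on a fixed countable dense subset of $L$.

**Lemma 2.** *Suppose that for every finite subset of $D$ there are random labels $R(\mu)$, indexed by that subset, which satisfy (10). Then a $\gamma$-rounding exists.*

*Proof.* Each inequality in (10) is a closed condition on a probability measure on the compact space $L^D$. These conditions have the finite intersection property, so $R$ can be defined on all of $D$.

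Choose Borel maps $\pi_k:\mathcal P\to D$ with $W(\pi_k\mu,\mu)\le2^{-k}$. For each $\mu$,

$$\sum_k\mathbb E\,d\big(R(\pi_k\mu),R(\pi_{k+1}\mu)\big)<\infty,$$

so $R(\pi_k\mu)$ converges almost surely. Define the rounding to be this limit where it exists, and a fixed label elsewhere. It is jointly measurable, and (10) follows by dominated convergence. ∎

**Lemma 3.** *A random midpoint exists if and only if a $1$-rounding exists.*

*Proof.* Given a $1$-rounding $R$, take $m(a,b)=R(\frac12\delta_a+\frac12\delta_b)$.

Conversely, let $m$ be a random midpoint and fix $k\ge2$. Consider the random maps $T:L^k\to L$ that satisfy

$$\mathbb E\,d(T(\mathbf a),T(\mathbf b))\le\frac1k\sum_id(a_i,b_i),\qquad \mathbb Ef(T(\mathbf a))\le\frac1k\sum_if(a_i)\quad(f\in K). \tag{11}$$

A uniformly chosen coordinate is one such map. For a transposition $\sigma$ of the coordinates, put

$$\Delta_T(\sigma)=\sup_{\mathbf a}\mathbb E\,d(T(\mathbf a),T(\sigma\mathbf a)).$$

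Choose a transposition $\tau$ that maximizes $\Delta_T$. Using a copy of $m$ independent of $T$, define

$$T'(\mathbf a)=m\big(T(\mathbf a),T(\tau\mathbf a)\big).$$

By (8) and (9), $T'$ satisfies (11). Symmetry of $m$ gives $\Delta_{T'}(\tau)=0$. Since $\tau\sigma\mathbf a=(\tau\sigma\tau)\tau\mathbf a$, inequality (9) also gives

$$\Delta_{T'}(\sigma)\le\tfrac12\big(\Delta_T(\sigma)+\Delta_T(\tau\sigma\tau)\big).$$

Conjugation by $\tau$ permutes the transpositions other than $\tau$. Summing over them, we obtain

$$\sum_\sigma\Delta_{T'}(\sigma)\le\sum_{\sigma\ne\tau}\Delta_T(\sigma)\le\Big(1-\frac2{k(k-1)}\Big)\sum_\sigma\Delta_T(\sigma).$$

By iteration, for every $\varepsilon>0$ some $T$ satisfies (11) and $\Delta_T(\sigma)\le\varepsilon$ for all $\sigma$.

Now take finitely many $\mu_v\in D$ and write $\mu_v=\frac1k\sum_i\delta_{a^v_i}$ with a common $k$. An optimal transport between two such measures is given by a permutation, which is a product of fewer than $k$ transpositions. Hence the labels $X_v=T(\mathbf a^v)$ satisfy

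$$\mathbb E\,d(X_v,X_w)\le W(\mu_v,\mu_w)+k\varepsilon,\qquad \mathbb Ef(X_v)\le\langle f,\mu_v\rangle .$$

Take a weak limit of their joint laws as $\varepsilon\to0$, and apply Lemma 2. ∎

### 3.4 Exactness and Global Minimizers

The following inequality takes the place of the coarea formula.

**Proposition 1.** *Let $R$ be a $\gamma$-rounding, $\rho$ a data term of class $K$, and $J(\lambda)<\infty$. The random labeling $u(x)=R(\lambda(x))$ satisfies*

$$\mathbb E\int_\Omega\rho(u(x),x)\,dx\le\int_\Omega\langle\rho,\lambda\rangle\,dx,\qquad \mathbb E\,TV(u)\le\gamma J(\lambda).$$

*Proof.* The first inequality follows from (10) and Fubini's theorem.

For the second, take $\lambda^k$ from Lemma 1(ii) and put $u^k=R(\lambda^k)$. By (5) and (10),

$$\mathbb E\,TV(u^k)\le\gamma J(\lambda^k),\qquad \mathbb E\int_\Omega d(u^k,u)\,dx\le\gamma\int_\Omega W(\lambda^k,\lambda)\,dx\to0 .$$

Along a subsequence, $\int d(u^k,u)\,dx\to0$ almost surely. Lower semicontinuity and Fatou's lemma complete the proof. ∎

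**Theorem 1.** *Suppose that $(L,d,K)$ has a random midpoint. Then it is exact on every bounded Lipschitz domain, in every dimension.*

*Moreover, there is a random map $R:\mathcal P\to L$, depending only on $(L,d,K)$, with the following property. For every weight, every data term of class $K$ and every minimizer $\lambda^*$ of $E^D$, almost surely*

$$E\big(R(\lambda^*)\big)=\min E=F .$$

*Proof.* Take the $1$-rounding of Lemma 3. By Proposition 1 and (6), the expected energy of $R(\lambda^*)$ is at most $E^D(\lambda^*)=F$. Every labeling has energy at least $F$, so equality holds almost surely. ∎

For finitely many real labels, the quantile map at a uniformly chosen level is a $1$-rounding. This is the thresholding of [7]. The proof above shows that almost every level is optimal, and every level in $(0,1]$ follows by approximation from below and lower semicontinuity.

### 3.5 Necessity of Random Midpoints

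We now reproduce a graph inside $\Omega$ by means of a smooth weight.

**Proposition 2.** *Let $N\ge2$ and let $(L,d,K)$ be exact on $\Omega$. Let $G$ be a finite simple graph, planar if $N=2$, with a measure $\mu_v\in\mathcal P$ at each vertex. Then there are random labels $X_v$ such that, for all edges $vw$, all vertices $v$ and all $f\in K$,*

$$\mathbb E\,d(X_v,X_w)\le W(\mu_v,\mu_w),\qquad \mathbb Ef(X_v)\le\langle f,\mu_v\rangle. \tag{12}$$

*Proof.* Fix $f_v\in K$ and numbers $c_e\ge0$. For an assignment $\mathbf a=(a_v)$ of labels put

$$E_G(\mathbf a)=\sum_vf_v(a_v)+\sum_{e=vw}c_e\,d(a_v,a_w).$$

We first show that

$$\min E_G\le\sum_v\langle f_v,\mu_v\rangle+\sum_{e=vw}c_eW(\mu_v,\mu_w). \tag{13}$$

Draw $G$ in $\Omega$ with vertices $x_v$ and straight edges that do not cross. This is possible by general position for $N\ge3$, and by Fáry's theorem for $N=2$. Let $\eta$ be a smooth probability density supported in a small ball $B_r(0)$, and set

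$$\rho(a,x)=\sum_v\eta(x-x_v)f_v(a),\qquad C(x)=\varepsilon+\sum_ec_e\int_e\eta(x-z)\,d\mathcal H^1(z).$$

For smooth $\lambda$, integration along the translated edges gives

$$\sum_{e=vw}c_e\int\eta(y)\,W\big(\lambda(x_v+y),\lambda(x_w+y)\big)\,dy\le\int_\Omega C\|\nabla\lambda\|\,dx .$$

By Lemma 1(i), this passes to $\lambda=\delta_u$, with $TV(u)$ on the right. Every labeling therefore satisfies

$$E(u)\ge\int\eta(y)\,E_G\big((u(x_v+y))_v\big)\,dy\ge\min E_G .$$

Next, cut the $r$-neighborhood of the drawing along the discs orthogonal to the edges at their midpoints. For small $r$ this leaves one piece for each vertex $v$, containing $B_r(x_v)$. Let $\lambda=\mu_v$ on that piece, and let $\lambda$ be constant outside the neighborhood.

The integral of $C-\varepsilon$ over the disc of $e$ is $c_e$. On all the other interfaces, $C=\varepsilon$. By (5), $E^D(\lambda)$ equals the right side of (13) plus $O(\varepsilon)$. Exactness gives $\min E_G\le\min E=F\le E^D(\lambda)$, and (13) follows as $\varepsilon\to0$.

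Finally, consider

$$\sum_v\big(\mathbb Ef_v(X_v)-\langle f_v,\mu_v\rangle\big)+\sum_{e=vw}c_e\big(\mathbb E\,d(X_v,X_w)-W(\mu_v,\mu_w)\big).$$

This expression is affine and continuous in the joint law of $(X_v)$, and linear in $(f,c)$. By (13), its minimum over laws is nonpositive for each $(f,c)$. The minimax theorem gives a single law for which it is nonpositive for all $(f,c)$. Keeping only one $f_v$ or one $c_e$ nonzero yields (12). ∎

**Theorem 2.** *Let $N\ge3$. Then $(L,d,K)$ is exact on $\Omega$ if and only if it has a random midpoint. In particular, for $N\ge3$ exactness depends on neither the domain nor the dimension.*

*Proof.* Sufficiency is Theorem 1. For necessity, apply Proposition 2 to complete graphs, and then use Lemmas 2 and 3. ∎

### 3.6 An Exception in the Plane

The restriction $N\ge3$ in Theorem 2 cannot be removed.

**Proposition 3.** *There is a triple $(L,d,K)$ with $384$ labels that is exact on every bounded Lipschitz domain in $\mathbb R^2$ and has no random midpoint.*

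*Proof.* Let $H=\{0,1\}^5$ be the cube graph, which has $32$ vertices and $80$ edges. Let $L$ be the disjoint union of two graphs.

- $L_0$ consists of the pairs $(z,S)$ with $z\in H$ and $S$ a two-element subset of $\{1,\dots,5\}$. Join $(z,S)$ to $(z',S')$ if $z$ and $z'$ differ in exactly one coordinate, and that coordinate lies in $S\cup S'$.
- $L_1=H\times\{0,1\}$. Fix an edge $e_0$ of $H$. Over each edge $zz'\neq e_0$, join $(z,s)$ to $(z',s)$. Over $zz'=e_0$, join $(z,s)$ to $(z',1-s)$.

Let $d$ be the minimum of $5$ and the path distance. The projection $\pi:L\to H$ satisfies $|\pi(a)-\pi(b)|_1\le d(a,b)$. Let $K$ consist of the functions $g\circ\pi$ with $g$ affine on $\mathbb R^5$.

Suppose that $m$ is a random midpoint, and put $X_z=m((z,0),(z,1))$. Since $K$ is a vector space, (8) gives $\mathbb E\,\pi(X_z)=z$, so $\pi(X_z)=z$ almost surely. For an edge $zz'$, inequality (9) gives $\mathbb E\,d(X_z,X_{z'})\le1$. Thus $X_z$ and $X_{z'}$ are almost surely adjacent.

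Fix an outcome with all these properties. Since $H$ is connected, the $X_z$ all lie in $L_0$ or all lie in $L_1$. In $L_1$, the coordinate $s$ would change exactly once around a four-cycle through $e_0$, which is impossible. In $L_0$, the $32$ sets $S$ account for at most $64$ of the $80$ edges. So there is no random midpoint.

Now let $N=2$, and fix a weight and a data term $\rho(a,x)=g(\pi(a),x)$. By Lemma 1(ii) and (6), it suffices to find, for each polyhedral $\lambda$, a labeling $u$ with $E(u)\le E^D(\lambda)$.

For a cell $P$ put $\bar z_P=\langle\pi,\lambda_P\rangle\in[0,1]^5$, so that $|\bar z_P-\bar z_{P'}|_1\le W(\lambda_P,\lambda_{P'})$. Threshold all coordinates at one uniformly chosen level. This preserves affine functions and $\ell^1$ distances in expectation. Some level therefore gives points $z_P\in H$ with

$$\sum_P\int_{P\cap\Omega}g(z_P,x)\,dx+\sum_{\{P,P'\}}|z_P-z_{P'}|_1\int_{\Omega\cap\partial P\cap\partial P'}C\,d\mathcal H^1\le E^D(\lambda). \tag{14}$$

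The graph of cells that share a segment is planar. Contract its edges with $z_P=z_{P'}$, and delete loops and repeated edges. Subdivide each remaining edge according to a shortest path in $H$ from $z_P$ to $z_{P'}$. The result is a simple planar graph mapped homomorphically to $H$, so it is bipartite.

Every subgraph then has at most twice as many edges as vertices. By Hall's theorem, the edges can be oriented so that all out-degrees are at most two. At each vertex $v$, choose a two-element set $S_v$ containing the coordinates that change along its outgoing edges.

Adjacent vertices receive adjacent labels $(z_v,S_v)\in L_0$. The induced labeling $u$ satisfies $\pi(u_P)=z_P$, and $d(u_P,u_{P'})\le|z_P-z_{P'}|_1$ for adjacent cells. By (5) and (14), $E(u)\le E^D(\lambda)$. ∎

## 4 Classifications in Every Dimension $N\ge2$

### 4.1 Arbitrary Data Terms

The theorem of [7] allows every bounded data term. We show that no label space outside the real line has this property, even with a constant weight. The proof exchanges two labels around a junction. Related obstructions appear in the triple junction example of [9], the two-valued maps of [14], and the classification of conservative discrete problems in [19].

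**Theorem 3.** *Let $N\ge2$, and fix $\Omega$ and one weight $C$. Then $\min E=F$ for all data terms of class $C^0(L)$ if and only if $L$ is isometric to a subset of $\mathbb R$.*

*Proof.* Sufficiency follows from Theorem 1, using $\min$ and $\max$.

Suppose that $L$ does not embed in $\mathbb R$. By a theorem of Menger (see [20]), one of two cases occurs. Either $L$ contains points $a,b,c$ with all triangle inequalities strict, or $L=\{a,b,c,e\}$ is isometric to the corners of an axis-parallel rectangle in the $\ell^1$ plane, listed cyclically. Move two tokens along the corresponding sequence

$$(a,b)\to(c,b)\to(c,a)\to(b,a),\quad\text{or}\quad (a,c)\to(b,c)\to(b,e)\to(c,e)\to(c,a).$$

Each sequence exchanges the tokens. Let $S_1,\dots,S_k$ be the unordered pairs, indexed cyclically, with $k=3$ or $4$. In step $j$, one token moves from $s_j$ to $s_j'$ while the other stays at $t_j$, and

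$$d(s_j,s_j')<d(s_j,t_j)+d(t_j,s_j').$$

We can therefore choose a 1-Lipschitz function $f_j$ on these three points, and extend it to $L$, so that

$$f_j(s_j)-f_j(s_j')=d(s_j,s_j'),\qquad |f_j(s)-f_j(t_j)|<d(s,t_j)\quad\text{for }s=s_j,s_j'. \tag{15}$$

Divide $\Omega$ into sectors $\Omega_1,\dots,\Omega_k$ of equal angle around an $(N-2)$-dimensional axis through the center of a ball $B\subset\Omega$. Let $\Sigma_j$ be the interface from $\Omega_j$ to $\Omega_{j+1}$, with the axis removed, and let $n_j$ be its unit normal in that direction. On $\Omega_j$, let $\lambda$ be the uniform measure on $S_j$.

Fix $\varepsilon>0$. Choose smooth functions $0\le\psi_j\le C$ with disjoint compact supports in $\Omega_j\cup\Sigma_j\cup\Omega_{j+1}$, and put $q=\sum_jf_j(a)\psi_j(x)n_j\in Q$. By (5) and (15), they can be chosen so that $\int\langle\operatorname{div}q,\lambda\rangle\ge J(\lambda)-\varepsilon$. For $M>0$, consider the data term

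$$\rho_M(a,x)=-\operatorname{div}q(a,x)+M\operatorname{dist}(a,S_j),\qquad x\in\Omega_j .$$

Its max-flow value is at most $E^D(\lambda)\le\varepsilon$.

Assume that $\min E=F$ for every $M$. The minimizers then have bounded total variation. As $M\to\infty$, a subsequence converges to a labeling $u$ with $u\in S_j$ a.e. on $\Omega_j$ and

$$TV(u)-\int_\Omega(\operatorname{div}q)(u(x),x)\,dx\le\varepsilon. \tag{16}$$

Let $Z$ be the jump set of $u$, excluding the points of each $\Sigma_j$ where $u$ passes from $s_j$ to $s_j'$. By (5) and the Gauss–Green formula, the left side of (16) is at least the integral over the jump set of

$$C\,d(u^+,u^-)-|q(u^+,x)-q(u^-,x)| .$$

This integrand is nonnegative. By (15), on $Z$ it is at least a constant $\kappa>0$ independent of $\varepsilon$. Hence $\mathcal H^{N-1}(Z)\le\varepsilon/\kappa$.

Now slice $u$ along the circles in $B$ around the axis, using [18, Sect. 3.11] in cylindrical coordinates. Along almost every circle that misses $Z$, the label would follow a single token for a full turn. This is impossible, because the tokens are exchanged. So almost every circle meets $Z$.

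The map that sends a point to its distance from the axis and its axial coordinates is 1-Lipschitz. Its image of $Z$ covers almost all of a fixed half-ball in $\mathbb R^{N-1}$. Thus $\mathcal H^{N-1}(Z)$ has a positive lower bound independent of $\varepsilon$, a contradiction. ∎

### 4.2 Manifold-Valued Labels

We next consider the setting of [12], where denoising uses data terms $d(a,I(x))^\beta$ for an input image $I$.

We use two geometric facts. First, a compact connected Riemannian manifold with nonpositive sectional curvature and empty or strictly convex boundary is locally CAT(0) [21]. It is CAT(0) precisely when it is simply connected [22, II.4.1]. Second, a compact locally CAT(0) length space that is not CAT(0) contains an isometrically embedded circle whose non-antipodal points are joined by unique shortest paths in the space [22, II.4.16].

**Theorem 4.** *Let $N\ge2$. Let $L$ be a smooth compact connected Riemannian manifold of dimension at least two, with empty or strictly convex boundary and with its intrinsic distance. Suppose that, for some $\beta>0$, the cone $K$ contains $d(\cdot,b)^\beta$ for every $b\in L$. Then $(L,d,K)$ is exact on $\Omega$ if and only if $L$ is simply connected, its sectional curvature is nonpositive, and every $f\in K$ is geodesically convex.*

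*Proof.* If the three conditions hold, then $L$ is CAT(0) and the geodesic midpoint satisfies (8). Theorem 1 applies.

Conversely, assume exactness. We use Proposition 2 only for graphs with at most one cycle, which are planar. A vertex $ab$ carries the measure $\frac12(\delta_a+\delta_b)$, and we always attach to it two leaves carrying $\delta_a$ and $\delta_b$. By (12) and the assumption on $K$, these leaves receive the labels $a$ and $b$. Hence $\mathbb E\,d(X_{ab},a)$ and $\mathbb E\,d(X_{ab},b)$ are at most $\frac12d(a,b)$. It follows that

$$X_{ab}\text{ lies a.s. on a shortest path from }a\text{ to }b,\qquad \mathbb E\,d(X_{ab},a)=\tfrac12d(a,b). \tag{17}$$

If the graph contains the cycle $ab,bc,ca$, then (12) also bounds the perimeter of an inscribed triangle:

$$\mathbb E\operatorname{per}(X_{ab},X_{bc},X_{ca})\le\tfrac12\operatorname{per}(a,b,c). \tag{18}$$

*Curvature.* Suppose that a tangent plane at an interior point $o$ has positive curvature. Let $a,b,c$ be the images under $\exp_o$ of three vectors of length $r$ in this plane, at angles $2\pi/3$. By (17) and (18), some triangle inscribed in $abc$ has at most half its perimeter.

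By Fagnano's theorem, a triangle inscribed in a Euclidean equilateral triangle has at least half its perimeter, with equality only for the triangle of midpoints. As $r\to0$, the vertices of our inscribed triangle therefore sit at fractions of the sides that tend to $1/2$.

We use the standard expansion

$$d(\exp X,\exp Y)^2=|X-Y|^2-\tfrac13\mathcal R(X,Y)+O\big((|X|+|Y|)^5\big),$$

where $\mathcal R(X,Y)$ is the sectional curvature times $|X\wedge Y|^2$. Write $b=\exp_aX$ and $c=\exp_aY$. The squared distance between $\exp_a sX$ and $\exp_a tY$ exceeds its value in the Euclidean comparison triangle by

$$\tfrac13st(1-st)\,\mathcal R(X,Y)+O(r^5).$$

The same holds at $b$ and $c$. Our inscribed triangle is thus longer than its Euclidean counterpart by at least $c_0r^3$, with $c_0>0$.

The expansion at $o$ shows that the sides of $abc$ agree up to $O(r^4)$. By Fagnano's theorem, the counterpart therefore has perimeter at least $\frac12\operatorname{per}(a,b,c)-O(r^4)$. This is a contradiction for small $r$, so the curvature is nonpositive.

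*Simple connectivity.* If $L$ is not CAT(0), take the circle described above. Divide it into six arcs of length $s$ by points $x_j$, $j\in\mathbb Z/6$. Use the three-cycle with vertices $x_jx_{j+3}$ for $j=0,1,2$. Attach to each of them two neighbors $x_jy^\pm$, with $y^\pm$ on the circle on either side of $x_{j+3}$.

Let $y^\pm\to x_{j+3}$ and pass to a weak limit of the joint laws. By (12) and (17), the label of $x_jx_{j+3}$ lies in both closed half-circles, so it is $x_j$ or $x_{j+3}$.

Labels of consecutive vertices are at distance $s$ or $2s$, and their expected distance is at most $s$. Each step of the cycle therefore advances the label by one arc. After three steps a label equals its own antipode, a contradiction. Thus $L$ is CAT(0).

*Convexity.* Identify a geodesic segment $[a,b]$, $a\ne b$, with a real interval. We claim that it carries a probability measure $\nu_{ab}$, not concentrated on $\{a,b\}$, with mean $\frac12(a+b)$ and with $\langle f,\nu_{ab}\rangle\le\frac12(f(a)+f(b))$ for all $f\in K$.

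Choose $a<a'<b'<b$ and a point $c$ so that $a'b'c$ is a small, nearly equilateral triangle in the interior of $L$. Use the path $ab,\ ab',\ a'b'$, followed by the cycle $a'b',\ b'c,\ ca'$. By (12) and (17),

$$\mathbb E|X_{ab}-X_{ab'}|\le\tfrac12(b-b')=\mathbb E(X_{ab}-X_{ab'}).$$

So $X_{ab'}\le X_{ab}$ almost surely. In the same way, $X_{ab'}\le X_{a'b'}$.

Suppose that $X_{ab}\in\{a,b\}$ almost surely. Then $X_{ab'}=a$ with probability at least $1/2$, and its mean forces it to be uniform on $\{a,b'\}$. Likewise, $X_{a'b'}$ is uniform on $\{a',b'\}$. The inscribed triangle in (18) then has a vertex at a corner. Its perimeter is at least $(\sqrt3-o(1))\,d(a',b')$, which contradicts (18) because $\sqrt3>3/2$. The law of $X_{ab}$ therefore proves the claim.

Now fix $f\in K$. Among the probability measures $\mu$ on $[a,b]$ with mean $\frac12(a+b)$ and $\langle f,\mu\rangle\le\frac12(f(a)+f(b))$, choose one of least variance. By Carathéodory's theorem, we may take it finitely supported.

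If it had two atoms $x\ne y$, replacing a small multiple of $\frac12(\delta_x+\delta_y)$ by the same multiple of $\nu_{xy}$ would preserve the constraints and lower the variance. So it is the Dirac mass at the midpoint. Hence $f$ is midpoint convex and, being continuous, convex. ∎

## 5 Examples

Theorem 1 applies to the following non-convex problems, in every dimension and for every weight. In both, $m$ is a fair choice between two operations $\wedge$ and $\vee$, and $K$ consists of the continuous functions with

$$f(a\wedge b)+f(a\vee b)\le f(a)+f(b). \tag{19}$$

**Branching labels.** Let $L$ be a finite rooted metric tree, or the vertex set of a finite rooted tree with unit edges. We use the operations of Kolmogorov [23]: $a\wedge b$ is the last common ancestor, and $a\vee b$ is its reflection in the midpoint of the path $[a,b]$.

If $a$ moves along the path from the root to $b$, only $a\wedge b$ moves. Elsewhere only $a\vee b$ moves. In either case it moves at the speed of $a$, which proves (8). Condition (19) is void when $a$ is an ancestor of $b$. It holds, for example, for the sum of any function convex along paths and any function nondecreasing away from the root.

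**Lattice-valued labels.** Let $L$ be a finite modular lattice with rank function $r$ and $d(a,b)=r(a\vee b)-r(a\wedge b)$, or a compact sublattice of $\mathbb R^k$ with the $\ell^1$ metric. Then (8) follows from the classical inequality [24, Ch. X]

$$d(a\wedge c,b\wedge c)+d(a\vee c,b\vee c)\le d(a,b).$$

For sublattices of $\mathbb R^k$, the familiar coordinatewise thresholding already suffices (compare [8]). Theorem 1 also covers non-distributive modular lattices.

**Models that are not exact.** Proposition 1 transfers discrete rounding bounds to the continuous model without loss. On any $n$-point metric space, all probability measures can be coupled simultaneously so that expected distances are at most $O(\log n)$ times $W$ [2, 25]; see also [26]. For the Potts metric, the factor is at most $\min\{2,(n+1)/3\}$ [26, Theorem 3].

By Lemma 2, these couplings give roundings for $K=C^0(L)$. For every weight and all nonnegative data, we obtain

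$$F\le\min E\le O(\log n)\,F,$$

with factors $4/3$ and $5/3$ for three and four Potts labels. The bound of [15] is $2\max d/\min_{a\ne b}d(a,b)$. It is unbounded over metrics with a fixed $n\ge3$, and it equals $2$ for the Potts metric.

## 6 Conclusions

For compact label spaces, a random midpoint is sufficient for the max-flow and thresholding theorem of [7], with thresholding replaced by randomized rounding. It is also necessary when $N\ge3$ and all weights are allowed. For $N\ge2$ and arbitrary data, subsets of the line are the only exact label spaces, even with a constant weight.

Some questions remain. For a general cone, we have no comparable criterion in the plane or for a single fixed weight. Our general rounding is obtained by compactness, and we make no claim about its computational cost.

## References

1. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25** (2003)
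2. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM **49** (2002)
3. Chekuri, C., Khanna, S., Naor, J., Zosin, L.: A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM J. Discrete Math. **18** (2005)
4. Kolmogorov, V., Thapper, J., Živný, S.: The power of linear programming for general-valued CSPs. SIAM J. Comput. **44** (2015)
5. Chan, T.F., Esedoğlu, S., Nikolova, M.: Algorithms for finding global minimizers of image segmentation and denoising models. SIAM J. Appl. Math. **66** (2006)
6. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. **3** (2010)
7. Bae, E., Yuan, J., Tai, X.-C., Boykov, Y.: A fast continuous max-flow approach to non-convex multi-labeling problems. In: Efficient Algorithms for Global Optimization Methods in Computer Vision. LNCS, vol. 8293. Springer (2014)
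8. Bae, E., Tai, X.-C.: Efficient global minimization methods for image segmentation models with four regions. J. Math. Imaging Vis. **51** (2015)
9. Chambolle, A., Cremers, D., Pock, T.: A convex approach to minimal partitions. SIAM J. Imaging Sci. **5** (2012)
10. Lawlor, G., Morgan, F.: Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. Pacific J. Math. **166** (1994)
11. Lellmann, J., Schnörr, C.: Continuous multiclass labeling approaches and algorithms. SIAM J. Imaging Sci. **4** (2011)
12. Lellmann, J., Strekalovskiy, E., Koetter, S., Cremers, D.: Total variation regularization for functions with values in a manifold. In: ICCV (2013)
13. Vogt, T., Lellmann, J.: Measure-valued variational models with applications to diffusion-weighted imaging. J. Math. Imaging Vis. **60** (2018)
14. Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260
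15. Lellmann, J., Lenzen, F., Schnörr, C.: Optimality bounds for a variational relaxation of the image partitioning problem. J. Math. Imaging Vis. **47** (2013)
16. Es-Sahib, A., Heinich, H.: Barycentre canonique pour un espace métrique à courbure négative. In: Séminaire de Probabilités XXXIII. Springer (1999)
17. Navas, A.: An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map. Ergodic Theory Dynam. Systems **33** (2013)
18. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
19. Kolmogorov, V., Živný, S.: The complexity of conservative valued CSPs. J. ACM **60** (2013)
20. Richmond, B., Richmond, T.: Metric spaces in which all triangles are degenerate. Amer. Math. Monthly **104** (1997)
21. Alexander, S.B., Berg, I.D., Bishop, R.L.: Geometric curvature bounds in Riemannian manifolds with boundary. Trans. Amer. Math. Soc. **339** (1993)
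22. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999)
23. Kolmogorov, V.: Submodularity on a tree: unifying $L^\natural$-convex and bisubmodular functions. In: MFCS (2011)
24. Birkhoff, G.: Lattice Theory, 3rd edn. American Mathematical Society (1967)
25. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69** (2004)
26. Li, C.T., Anantharam, V.: Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388
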